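# Safe Learning without a Model or a Barrier: Optimal Small-Noise Lifetime under a Continuation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a control-affine system with unknown drift and input gain, bounded inputs, and small Brownian noise of known nondegenerate covariance. The state is observed exactly and starts at a known equilibrium whose linearization is stabilizable. At noise variance $\epsilon$, a controller that knows the dynamics can keep the state safe, and returning to the equilibrium, for a time of exponential order $e^{V/\epsilon}$. We construct a controller that is given no model, barrier function, relative degree or backup policy. It attains the same exponent $V$ whenever safe return plans can be continued along paths. This condition holds for safe sets that a Lipschitz policy safely stabilizes, for linear systems with convex constraints, and for locally reversible systems among obstacles. An example shows that without the condition no learner can secure any fixed fraction of $V$. The results are asymptotic in $\epsilon$, and the construction is an exhaustive search.

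*Index Terms*—safe learning, control barrier function, unknown relative degree, exit time, large deviations

## I. Introduction

A system that adapts during operation must survive its own learning. Dhiman, Khojasteh, Franceschetti and Atanasov [1] approach this by learning the drift and input gain with a matrix variate Gaussian process (MVGP) and imposing control barrier function (CBF) conditions as chance constraints. Their method needs a valid CBF and its relative degree, and it gives no guarantee once the constraints become infeasible. With bounded inputs, a valid CBF is substantial knowledge. Whether a falling pendulum can still be stopped, for instance, depends on the parameters that are to be learned.

We ask how much safety is lost when none of this knowledge is available. Persistent Gaussian noise eventually drives a system with bounded inputs out of any bounded set, so we measure safety by lifetime. For small noise the best lifetime is exponentially long. We compare the exponent of a learner with that of the best controller designed from the exact model.

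Noise carries the state into unfamiliar territory along a continuous path. A plan that has returned the system safely from one state can therefore be tried, with very little risk, from a neighboring state or in slightly altered form. At a suitable resolution there are so few such trials that noise is unlikely to disturb any of them.

This paper makes three **contributions**, all for the setting of Sec. III. First, we give a model-free controller that matches the exponent of every informed controller confined to a compact part of a *continuable* set, meaning a set in which return plans can be deformed along paths. The safe region of attraction of any Lipschitz stabilizing policy is such a set. Second, if the set of all recoverable states is continuable, this controller attains the optimal exponent among all causal controllers with exact model knowledge. No restriction is placed on the relative degree. Third, we show that the continuation condition cannot simply be dropped.

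## II. Related Work

CBFs are surveyed in [2], and the difficulty of justifying them under input bounds is discussed in [3]. Castañeda et al. [4] characterize the feasibility of Gaussian process barrier constraints. Capone et al. [5] obtain safety from a zero-mean prior without a backup controller. They assume a known first-order CBF that is valid with a margin, together with known kernel norm bounds. Lanza et al. [6] develop model-free barriers for a structured class of higher-order systems. Other methods expand a safe region using a calibrated model and initial safety information [7]–[9]. We know of no earlier result showing that a learner attains the optimal lifetime exponent.

For known dynamics, small-noise exit times and their control are classical [10]–[12]; see [13] for a recent extension.

Our construction borrows several ideas. Expanding a safe set through neighbors of tested points comes from SafeOpt [14]. The closest precedent is GoSafe [15], which does this for pairs of policies and initial states and reuses the results as backups. Returnability as a criterion for exploration appears in [16]. Switching through a list of gains is due to Mårtensson [17] and Fu and Barmish [18]. Lifting paths of states to paths of inputs underlies Sussmann's continuation method [19]. What is new here is that these tools give the optimal exponent on a single trajectory, without resets or an initial safe policy.

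## III. Problem Statement

Consider the system

$$
dx=F(x)\underline u\,dt+\sqrt\epsilon\,dW,\qquad x(0)=0,\tag{1}
$$

where $F=[f\;\;g]$, $\underline u=[1,u^\top]^\top$, and $W$ is a standard Brownian motion in $\mathbb R^n$. Any known positive definite noise covariance reduces to (1) by a linear change of coordinates. Unlike in [1], the noise acts on the state.

The input set $\mathcal U\subset\mathbb R^m$ is compact and convex, with $0$ in its interior. The safe set $\mathcal C$ is bounded and open, contains $0$, and equals the interior of its closure. The sets $\mathcal U$, $\mathcal C$ and the number $\epsilon$ are known.

**Assumption 1.** $F$ is continuously differentiable, $f(0)=0$, and $(Df(0),g(0))$ is stabilizable.

We cut $F$ off outside a neighborhood of $\overline{\mathcal C}$, so that it has compact support. A *controller* is a $\mathcal U$-valued, progressively measurable function of the state path and an independent random seed. Its closed-loop law is defined by Girsanov's theorem.

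### A. Notation

The closed ball of radius $r$ about $0$ is $\mathcal B_r$. Paths on bounded intervals are extended as constants and compared in the supremum norm. The constant $L\ge1$ bounds $|F(x)\underline u|$, $\|g(x)\|$ and their Lipschitz constants in $x$, uniformly in $u\in\mathcal U$.

By Assumption 1 there are a rational matrix $K_*$ and constants $M\ge1$, $R_*>0$ with the following property. From $\mathcal B_{R_*}$, the noise-free trajectories under $u=K_*x$ respect both constraints and satisfy

$$
|x(t)|\le Me^{-t/M}|x(0)|.\tag{2}
$$

The learner does not know $L$, $K_*$, $M$ or $R_*$.

### B. Lifetime with Known Dynamics

As in [1], we require both safety and stability. Let $\mathcal G(S,r,T,H)$ be the event that $x(t)\in S$ on $[0,H]$ and that the state visits $\mathcal B_r$ in every closed subinterval of length $T$.

**Definition 1.** The *lifetime exponent* $V(S)$ is the supremum of the numbers $v>0$ with the following property: for every $r>0$ there are $T<\infty$ and controllers, which may depend on $F$ and $\epsilon$, such that

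$$
\liminf_{\epsilon\to0}\mathbb P\big(\mathcal G(S,r,T,e^{v/\epsilon})\big)>0 .
$$

If there is no such $v$, we set $V(S)=0$.

The controllers in this benchmark may be discontinuous, randomized and history dependent.

### C. Lifetime with Unknown Dynamics

**Problem 1.** Attain the exponent $V(\mathcal C)$ with a controller that does not depend on $F$.

A *plan* $p=(T,u)$ consists of a duration $T\ge0$ and a measurable input $u:[0,\infty)\to\mathcal U$ that vanishes after $T$. The plan of zero duration is denoted by $0$. Plans carry the metric

$$
d(p,p')=|T-T'|+\sup_t\Big|\int_0^t(u-u')\,ds\Big|.
$$

Let $\phi(x,p)$ be the noise-free trajectory from $x$ under $p$, stopped at $T$. We call $p$ a *$\rho$-return from $x$* if $\phi(x,p)$ stays in $\mathcal C$ and ends at a point of norm less than $\rho$.

The *recoverable set* $\mathcal N$ consists of the states that have a $\rho$-return for every $\rho>0$. By (2), an $R_*$-return suffices. Hence $\mathcal N$ is open and $\mathcal B_{R_*}\subset\mathcal N\subset\mathcal C$.

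**Definition 2.** An open set $\mathcal O\ni0$ is *continuable* if for every $\rho>0$ there is $\bar r>0$ with the following property. For every continuous $\gamma:[0,1]\to\mathcal O$ with $\gamma(0)\in\mathcal B_{\bar r}$, there is a continuous family of plans $p(t)$, with $p(0)=0$, such that $p(t)$ is a $\rho$-return from $\gamma(t)$.

This condition is qualitative and concerns only the noise-free system. The learner is not told $\mathcal O$. Our controller, Algorithm 1 below, has one integer parameter $N$.

**Theorem 1.** *Let Assumption 1 hold and let $v>0$. Suppose that either*

1. *$v<V(G)$ for a compact subset $G$ of a continuable set, or*
2. *$\mathcal N$ is continuable and $v<V(\mathcal C)$.*

*For every $r>0$ there are $N_0$ and $\epsilon_0>0$ such that, whenever $\epsilon\le\epsilon_0$ and $N_0\le N\le(\log\frac1\epsilon)^{1/4}$, Algorithm 1 satisfies*

$$
\mathbb P\big(\mathcal G(\mathcal C,r,N^4,e^{v/\epsilon})\big)\ge1-\exp(-\epsilon^{-1/2}).
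$$

For fixed $N$, the algorithm meets the specification of Definition 1. In case 2 its exponent therefore cannot be improved.

The choice $N=\lfloor(\log\frac1\epsilon)^{1/4}\rfloor$ needs no tuning. It gives one controller for each $\epsilon$, and this family satisfies the conclusion for every $F$, $v$ and $r$ covered by the theorem. Its return times are at most $\log\frac1\epsilon$.

## IV. A Library of Operating Laws

We first show that a countable list of controllers, fixed without knowledge of $F$, contains a nearly optimal one.

**Lemma 1.** *Let $P$ and $Q$ be the laws, on a bounded time interval and from the same initial state, of $dx=b\,dt+\sqrt\epsilon\,dW$ and $dx=(b+w)\,dt+\sqrt\epsilon\,dW$. Assume that $b,w$ are bounded and causal and that $\int|w|^2dt\le\kappa^2$ on every path. For every event $E$:*

*(a) If $Q(E)\ge\frac12$, then $P(E)\ge\frac14e^{-\kappa^2/\epsilon}$.*

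*(b) Let $0<v<v'$ and let $\kappa$ be sufficiently small, depending only on $v,v'$. If $P(E)\le e^{-v'/\epsilon}$, then $Q(E)\le e^{-v/\epsilon}$.*

*Proof.* For $s>1$, the Girsanov density $Z=dQ/dP$ satisfies $\mathbb E_PZ^s\le e^{s(s-1)\kappa^2/(2\epsilon)}$. Hölder's inequality gives

$$
Q(E)\le P(E)^{1-1/s}e^{(s-1)\kappa^2/(2\epsilon)}.
$$

For (a), take $s=2$. For (b), take $s$ large and then $\kappa$ small. ∎

An *$(S,r,T)$-cycle* starts in $\mathcal B_r$ and ends at the first time $t\ge1$ at which the state is in $\mathcal B_r$. It *succeeds* if it ends by time $T$ without having left $S$, and *fails* otherwise.

We say that $S$ *supports* $v$ if, for every sufficiently small $r$, there is an integer $T$ with the following property. For all small $\epsilon$, some controller, started from some state in $\mathcal B_r$, fails the cycle with probability at most $e^{-v/\epsilon}$.

**Lemma 2.** *(a) If $0<v<V(S)$, then $S$ supports $v$. (b) Under Assumption 1, if $0<v<V(\mathcal C)$, then some compact $G\subset\mathcal N$ supports $v$.*

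*Proof.* See Appendix A.

Enumerate all tuples $(\hat F_i,S_i,r_i,T_i)$ of the following kind:

- $\hat F_i$ belongs to a fixed countable, uniformly dense set of compactly supported continuous matrix functions;
- $S_i$ is a finite union of closed rational cubes;
- $r_i>0$ is rational and $T_i$ is a positive integer.

For each $\epsilon$, consider the failure probability of the $(S_i,r_i,T_i)$-cycle under the model $\hat F_i$, maximized over initial states in $\mathcal B_{r_i}$. Its infimum over controllers is positive by Lemma 1(a). Let the *operating law* $\pi_i$ be a controller within a factor of two of this infimum.

**Lemma 3.** *Let a compact set $G$ support $v'$, let $0<v<v'$, and let $\mathcal O\supset G$ be open. For every $\bar r>0$ there is an index $i$ with $S_i\subset\mathcal O$ and $r_i\le\bar r$ such that the following holds for all small $\epsilon$. On the true system, from every state in $\mathcal B_{r_i}$, the law $\pi_i$ fails its cycle with probability at most $e^{-v/\epsilon}$.*

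*Proof.* See Appendix B.

The learner cannot tell which index is the good one. The next section lets it work through the list safely.

## V. Learning Return Plans Online

Set $\delta=e^{-N^3}$. Let $\mathcal X$ be a smallest $\delta$-net of $\overline{\mathcal C}$. Let $\mathcal P$ be a smallest $\delta$-net of the plans of duration at most $N$, with the plan $0$ added. Pairs $(a,p),(a',p')\in\mathcal X\times\mathcal P$ are *neighbors* if $|a-a'|\le3\delta$ and $d(p,p')\le3\delta$.

### A. Homing

Let $K_2,K_3,\ldots$ list every rational $m\times n$ matrix infinitely often. The *homing routine* sets $j=2$ and repeats the following attempt while the current state $z$ has $|z|>\delta$.

Apply the projection of $K_jx$ onto $\mathcal U$ until $|x|\le|z|/2$, or $|x|\ge j|z|$, or time $j$ has elapsed. In the first case the attempt succeeds. Otherwise it fails, and $j$ increases by one.

### B. The Controller

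The controller runs in stages indexed by a radius $R\ge1/N$. A path has *grade* $c\in\{1,2,3\}$ if it keeps distance at least $(4-c)/N$ from the complement of $\mathcal C$ and ends in $\mathcal B_{cR}$. For $c\le2$, a path within $1/N$ of a path of grade $c$ has grade $c+1$.

**Algorithm 1.** For $R=\frac1N,\frac1{N-1},\ldots,1$, perform the following stage.

Mark the pairs $(a,0)$ with $|a|\le R$ as *accepted* and all other pairs as *untested*. For each $i\le N$ with $r_i\le R/2$ and $T_i\le N$, run consecutive cycles of $\pi_i$ until one is aborted.

A *checkpoint* occurs when a cycle begins, when the state has moved distance $\delta$ from the last checkpoint, and when a cycle reaches time $T_i$ without ending. At each checkpoint, let $a$ be a nearest point of $\mathcal X$ and take the first applicable step.

1. *Test.* If an untested pair $(a,p)$ is a neighbor of an accepted pair, execute $p$. Accept $(a,p)$ if the observed path has grade 2, and *reject* it otherwise. Run the homing routine and begin a new cycle of the same law.
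2. *Abort.* If no pair $(a,p)$ is accepted, or the cycle has run out of time, execute a plan accepted at the net point of the previous checkpoint. Run the homing routine and pass to the next law.
3. *Continue* the cycle.

After the last stage, apply $u=0$.

For large $N$, every cycle begins in $\mathcal B_{R/2}$, where $(a,0)$ is accepted. An abort therefore always has a previous checkpoint in the same cycle.

### C. Safety

A *maneuver* is the execution of a plan or a homing attempt. It is *quiet* if $\sqrt\epsilon\,W$ stays within $\delta^2$ of its initial value throughout the maneuver.

**Lemma 4.** *Let $N$ be large, let $p,p'$ have durations at most $N$, and suppose $|x-x'|\le4\delta$ and $d(p,p')\le3\delta$. A quiet execution of $p$ from $x$ is within $1/(2N)$ of $\phi(x',p')$. Moreover, $\phi$ is jointly continuous.*

*Proof.* Put $y=\phi(x',p')$. For $t\le\min(T,T')$, integration by parts gives

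$$
\Big|\int_0^tg(y)(u-u')\,ds\Big|\le(L+L^2N)\,d(p,p').
$$

Gronwall's inequality, with a further term $L|T-T'|$ for the remaining time, yields

$$
\|\phi(x,p)-\phi(x',p')\|_\infty\le e^{N^2}\big(|x-x'|+d(p,p')\big)
$$

for large $N$. This proves continuity. Quiet noise adds at most $e^{N^2}\delta^2$, and $e^{N^2}(7\delta+\delta^2)\le1/(2N)$. ∎

Fix $j_*\ge M+1$ with $K_{j_*}=K_*$ and $Me^{-j_*/M}\le\frac14$. Let $R_0$ be the reciprocal of an integer, chosen so that

$$
3R_0\,j_*!\le R_*.\tag{3}
$$

**Proposition 1.** *Let Assumption 1 hold, let $N$ be large and $\epsilon$ small, and let $N\le(\log\frac1\epsilon)^{1/4}$. With probability at least $1-\frac12\exp(-\epsilon^{-1/2})$, the following hold until the end of stage $R_0$: all maneuvers are quiet, the state stays in $\mathcal C$, and consecutive cycles begin less than $N^4$ apart.*

*Proof.* We first argue by induction over maneuvers, for as long as they are quiet.

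*Homing.* Suppose the routine starts in $\mathcal B_{3R}$ with $R\le R_0$. A failed attempt multiplies the norm by at most $j$. By (3), the state stays in $\mathcal B_{R_*}$ while $j\le j_*$.

A quiet attempt with $j=j_*$ stays within $e^{N^2}\delta^2\le\delta/4<|z|/4$ of its noise-free trajectory. By (2), it succeeds. Thus $j$ never exceeds $j_*$, and there are at most $j_*+1+\log_2(R_*/\delta)\le2N^3$ attempts.

*Plans.* Each accepted pair $(a,p)$ has a path of grade 2 within $1/(2N)$ of $\phi(a,p)$. For an initial pair, take the constant path. For a tested pair, take the observed path and use Lemma 4.

Every test or abort starts within $4\delta$ of the state of an accepted pair and uses a plan within $3\delta$ of that pair's plan. By Lemma 4 its path is within $1/N$ of a path of grade 2, so it has grade 3. It is therefore safe and ends in $\mathcal B_{3R}$, where homing is safe.

*Cycles.* Between checkpoints, the state is within $2\delta$ of a net point that has an accepted plan. That point has distance at least $3/(2N)$ from the complement of $\mathcal C$, so the state is safe. Consecutive cycles begin at most $2N+2j_*N^3<N^4$ apart.

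*Probability.* A plan is determined to accuracy $\delta$ by recording its duration, and $\int_0^tu$ at $O(N/\delta)$ times, to accuracy $O(\delta)$. Hence $|\mathcal P|\le\exp(\delta^{-3/2})$ for large $N$. Also $|\mathcal X|=O(\delta^{-n})$. Each pair is tested at most once per stage. The number of maneuvers, up to and including the first that is not quiet, is therefore at most

$$
N\big(|\mathcal X||\mathcal P|+N\big)(1+2N^3)\le\Lambda:=\lceil\exp(\delta^{-2})\rceil.
$$

Each of them starts at a stopping time and lasts at most $N$. By the strong Markov property of $W$, the probability that one is not quiet is at most

$$
2n\Lambda\exp\Big(-\frac{\delta^4}{2nN\epsilon}\Big).
$$

Since $\delta\ge\exp(-(\log\frac1\epsilon)^{3/4})=\epsilon^{o(1)}$, this is at most $\frac12\exp(-\epsilon^{-1/2})$ for small $\epsilon$. ∎

This argument uses no property of the operating laws. It remains to show that a good law is rarely aborted.

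### D. Lifetime

**Proposition 2.** *Let $\mathcal O$ be continuable and let $\bar r$ correspond to $\rho=R_0$ in Definition 2. Suppose that $S_i\subset\mathcal O$, that $r_i\le\min(\bar r,R_0/2)$, and that $\pi_i$ satisfies the conclusion of Lemma 3 with exponent $v$. Let $N$ be large and $\epsilon$ small. Given any history in which all maneuvers were quiet, the next cycle of $\pi_i$ in stage $R_0$ is aborted with probability at most $2e^{-v/\epsilon}$.*

*Proof.* The cycle starts in $\mathcal B_{r_i}$, since $\delta\le r_i$ for large $N$. Imagine running it without interruption and stopping its path when it ends.

Let $\Gamma$ be the set of paths $[0,T_i]\to S_i$ that start in $\mathcal B_{r_i}$ and have $\frac13$-Hölder seminorm at most $D$. This set is compact. The drift is bounded, and the Hölder seminorm of $W$ has Gaussian tails by Fernique's theorem. For a fixed large $D$, the imagined cycle therefore succeeds and lies in $\Gamma$ with probability at least $1-2e^{-v/\epsilon}$.

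For $\gamma\in\Gamma$, Definition 2 gives a continuous family $p(t)$ of $R_0$-returns. By compactness of $[0,T_i]$, the durations are bounded and both return conditions hold with a positive margin. The same family thus serves all paths near $\gamma$. A finite cover of $\Gamma$ now shows the following. For all large $N$, every $\gamma\in\Gamma$ has a continuous family $p(t)$, with $p(0)=0$ and durations at most $N$, such that every $\phi(\gamma(t),p(t))$ has grade 1.

Suppose the imagined cycle succeeds with path $\gamma\in\Gamma$. Let $t_0=0,t_1,\ldots$ be its checkpoints and $a_0,a_1,\ldots$ their net points. Let $q(t)\in\mathcal P$ be nearest to $p(t)$. We claim that if no test is triggered at $t_0,\ldots,t_k$, then $(a_k,q(t_k))$ is accepted.

The claim holds for $k=0$ because $q(0)=0$. Assume it for $k$, and assume that no test is triggered at $t_{k+1}$ either.

For $t\in[t_k,t_{k+1}]$ we have $|a_{k+1}-\gamma(t)|\le3\delta$. Any earlier test of $(a_{k+1},q(t))$ therefore started within $4\delta$ of $\gamma(t)$. By Lemma 4, its path was within $1/(2N)$ of a path of grade 1, so the pair was accepted. Thus none of these pairs is rejected. Since no test is triggered at $t_{k+1}$, any of them that is a neighbor of an accepted pair is itself accepted.

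Partition $[t_k,t_{k+1}]$ so that consecutive values of $p$ are within $\delta$. The corresponding pairs $(a_{k+1},q(t))$ form a chain of neighbors, and the first is a neighbor of $(a_k,q(t_k))$. All of them are therefore accepted, which proves the claim.

The actual cycle agrees with the imagined one until it is interrupted. On the event considered, it neither runs out of time nor lacks an accepted plan, so it is not aborted. ∎

*Proof of Theorem 1.* Choose $v<v_1<v_2$, with $v_2<V(G)$ in case 1 and $v_2<V(\mathcal C)$ in case 2. By Lemma 2, in both cases a compact subset of a continuable set $\mathcal O$ supports $v_2$.

Choose $R_0\le r$ satisfying (3). Lemma 3 gives an index $i$ to which Proposition 2 applies with exponent $v_1$. For large $N$, the algorithm includes stage $R_0$, and that stage includes $\pi_i$.

Consider the first $\Lambda+\lceil e^{v/\epsilon}\rceil$ cycles of $\pi_i$ in that stage. The probability that one of them is aborted while all earlier maneuvers were quiet is at most

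$$
2\big(\Lambda+\lceil e^{v/\epsilon}\rceil\big)e^{-v_1/\epsilon}\le\tfrac12\exp(-\epsilon^{-1/2}).
$$

Exclude this event and the exceptional event of Proposition 1. At most $\Lambda$ cycles are interrupted by tests, and every completed cycle lasts at least one time unit. If the algorithm reaches $\pi_i$ in stage $R_0$, it therefore remains there for time at least $e^{v/\epsilon}$. If it never gets there, it runs an earlier law forever. Either way, Proposition 1 covers $[0,e^{v/\epsilon}]$, and every cycle begins in $\mathcal B_r$. ∎

**Remark 1.** Take $N=\lfloor(\log\frac1\epsilon)^{1/4}\rfloor$ and draw $F$ from any prior. By Fatou's lemma, the Bayesian probability of remaining safe until $e^{v/\epsilon}$ is asymptotically at least the prior mass of any measurable set of systems satisfying Theorem 1. An MVGP with continuously differentiable samples, conditioned on $f(0)=0$, satisfies Assumption 1 almost surely if $(Df(0),g(0))$ has a density. •

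## VI. Special Cases

The *safe region of attraction* of a policy is the set of states whose noise-free trajectories stay in $\mathcal C$ and converge to $0$.

**Proposition 3.** *Let Assumption 1 hold.*

*(a) If a locally Lipschitz $\mathcal U$-valued policy makes $0$ asymptotically stable, its safe region of attraction is continuable.*

*(b) If $f$ is linear, $g$ is constant and $\mathcal C$ is convex, then $\mathcal N$ is continuable.*

*(c) Suppose the system is locally reversible, meaning that $0$ is interior to $f(x)+g(x)\mathcal U$ for every $x\in\mathcal C$. Then $\mathcal N$ is continuable.*

*Proof.* See Appendix C.

In the known-dynamics design reviewed in [1], a Lipschitz policy satisfying both the Lyapunov and the barrier conditions keeps the safe set invariant and steers it to the origin. Whenever such a policy exists for $\mathcal C$, part (a) shows that $\mathcal N=\mathcal C$ is continuable. The learner then attains $V(\mathcal C)$ without knowing the policy or its certificates.

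Part (b) allows any relative degree and does not require $\mathcal C$ to be controlled invariant. Part (c) allows obstacles.

## VII. Systems for Which Learning Is Costly

Continuation fails if noise can push the state past a point where the only way home is an unfamiliar detour.

**Proposition 4.** *There is $c_0>0$ with the following property. For every $v>0$ there are planar sets $\mathcal C,\mathcal U$ and two systems $F_\pm$ that satisfy Assumption 1 and have $V(\mathcal C)\ge c_0$. Yet every family of controllers used on both systems satisfies*

$$
\max_\pm\mathbb P_\pm\big(x\text{ leaves }\mathcal C\text{ by time }e^{v/\epsilon}\big)\ge\tfrac12-o(1).
$$

*Proof.* See Appendix D.

## VIII. Conclusion

Under the continuation condition, ignorance of the dynamics, the barrier function and the relative degree costs nothing in the small-noise lifetime exponent. Without the condition, it can cost almost the entire exponent.

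The theorem has definite limits. Continuation is sufficient, and we do not show that it is necessary for each individual system. We match the lifetime exponent, and make no such claim for failure probabilities on a fixed horizon. The threshold $\epsilon_0$ depends on the system, the state must be observed continuously, and the search is too large to implement. Using a learned model to select the tests efficiently is a natural next step.

## Appendix A: Proof of Lemma 2

*(a)* Choose $v'>v$ with the property in Definition 1. Given $r$, take the corresponding $T_0$ and controllers, whose success probability is at least some $c>0$ for small $\epsilon$. Put $T=\lceil T_0\rceil+1$ and $k=\lfloor e^{v'/\epsilon}/T\rfloor$.

On the success event, the first $k$ consecutive $(S,r,T)$-cycles succeed. Let $q_j$ be the probability that cycle $j$ fails, given that its predecessors succeeded. Then $\prod_{j\le k}(1-q_j)\ge c$, so some $q_j\le k^{-1}\log(1/c)\le e^{-v/\epsilon}$ for small $\epsilon$. Conditioning on a suitable history and seed at the start of that cycle gives the required state and controller.

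*(b)* Choose $v<v'<V(\mathcal C)$ and put $C=3(L+1)^2$. Fix $0<\theta<\min(1,R_*/8)$ with $2C\theta<v'-v$. For small $r<R_*/4$, part (a) gives $T$, a state and a controller that fail the $(\mathcal C,r,T)$-cycle with probability at most $e^{-v'/\epsilon}$. Define

$$
\mathcal C'=\{x:\operatorname{dist}(x,\mathcal C^c)>2\theta\},\qquad
G=\{x:\operatorname{dist}(x,\mathcal N^c)\ge\theta\}.
$$

*From $\mathcal C$ to $\mathcal C'$.* Since $\mathcal C$ is the interior of its closure, there is a finite set $Z$ outside $\overline{\mathcal C}$ that comes within $\theta$ of every boundary point.

Suppose the cycle leaves $\mathcal C'$ by time $T$ and before it ends. The state is then within $3\theta$ of some $z\in Z$. Add a drift that cancels $F\underline u$ and moves along the segment to $z$ at unit speed. Its squared $L^2$ norm is at most $C\theta$.

The segment avoids $\mathcal B_{R_*/2}$. For small $\epsilon$, the modified process therefore leaves $\mathcal C$ before the cycle ends with probability at least $\frac12$. By Lemma 1(a), applied conditionally, the original cycle fails with conditional probability at least $\frac14e^{-C\theta/\epsilon}$. Hence the $(\mathcal C',r,T)$-cycle fails with probability at most $5e^{(C\theta-v')/\epsilon}$.

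*From $\mathcal C'$ to $G$.* Suppose that, by time $T$ and before the cycle ends, the state comes within $\theta$ of a point $y\notin\mathcal N$. Restart the clock, and let $y(t)$ be the noise-free trajectory from $y$ under the input actually applied. It cannot enter $\mathcal B_{R_*}$ before it lies outside $\mathcal C$, because otherwise $y\in\mathcal N$.

Put $e=x-y(t)$ and add the drift

$$
w=F(y(t))\underline u-F(x)\underline u-e .
$$

Switch it off if $|e|$ reaches $2\theta$ or $\int|w|^2$ reaches $C\theta$. While it is on, $de=-e\,dt+\sqrt\epsilon\,dW$ and $|w|\le(L+1)|e|$. For small $\epsilon$, it therefore stays on for time $T$ with probability at least $\frac12$.

On that event $|x|\ge R_*-2\theta>r$ until $y(t)\notin\mathcal C$, and at that moment $x\notin\mathcal C'$. So the $(\mathcal C',r,T)$-cycle either runs out of time or leaves $\mathcal C'$. By Lemma 1(a), the $(G,r,T)$-cycle fails with probability at most

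$$
25e^{(2C\theta-v')/\epsilon}\le e^{-v/\epsilon}
$$

for small $\epsilon$. The compact set $G\subset\mathcal N$ does not depend on $r$, so it supports $v$. ∎

## Appendix B: Proof of Lemma 3

Choose $v<v_1<v_2<v'$. Take $\kappa$ small enough for Lemma 1(b) to apply to both $(v_2,v')$ and $(v,v_1)$. Choose a finite union $S\subset\mathcal O$ of rational cubes whose interior contains $G$. Choose a small rational $r\le\bar r$ with $G+\mathcal B_{2r}\subset S$ and $2(L+1)r\le\kappa/2$.

Since $G$ supports $v'$, there is an integer $T$ and, for each small $\epsilon$, a state $z\in\mathcal B_r$ and a controller that fail the $(G,r,T)$-cycle with probability at most $e^{-v'/\epsilon}$. Choose $\hat F$ in the countable dense set with

$$
\sup_{x,u}|(\hat F-F)(x)\underline u|\le\frac{\kappa}{2\sqrt T}.
$$

Start the model $\hat F$ at any $y\in\mathcal B_r$, and give that controller the shifted path

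$$
\tilde x(t)=x(t)+(1-t)_+(z-y).
$$

This path starts at $z$. Its drift differs from $F(\tilde x)\underline u$ by at most $\kappa/(2\sqrt T)+2(L+1)r\,\mathbf 1_{t<1}$, whose $L^2$ norm on $[0,T]$ is at most $\kappa$. By Lemma 1(b), $\tilde x$ fails the $(G,r,T)$-cycle with probability at most $e^{-v_2/\epsilon}$.

We have $x=\tilde x$ for $t\ge1$ and $|x-\tilde x|\le2r$ throughout. The same bound therefore holds for the $(S,r,T)$-cycle of $x$.

Let $i$ be the index of $(\hat F,S,r,T)$. Under $\hat F$, the law $\pi_i$ fails with probability at most $2e^{-v_2/\epsilon}\le e^{-v_1/\epsilon}$ from every initial state in $\mathcal B_r$. A second application of Lemma 1(b) replaces $\hat F$ by $F$. ∎

## Appendix C: Proof of Proposition 3

It suffices to find a continuous family of $\rho$-returns whose first trajectory lies entirely in $\{|x|<\rho\}$. Indeed, the same is then true for $t\le t_0$, for some $t_0>0$. Truncating $p(t)$ to the fraction $\min(1,t/t_0)$ of its duration gives a continuous family that starts at $0$.

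*(a)* By stability, choose $\bar r$ so that closed-loop trajectories from $\mathcal B_{\bar r}$ stay in $\{|x|<\rho\}$. Convergence is uniform on the compact image of $\gamma$, so one duration $T$ brings every $\gamma(t)$ into this ball. Let $p(t)$ be the input generated by the policy from $\gamma(t)$ on $[0,T]$.

*(b)* Choose an open ellipsoid $E\subset\mathcal C\cap\{|x|<\rho\}$, centered at $0$, that is invariant under $K_*$ and satisfies $K_*E\subset\mathcal U$. Take $\mathcal B_{\bar r}\subset E$. By compactness and the invariance of $E$, there is one duration $T$ in which every $\gamma(t)$ can be steered safely into $E$.

Each such input also works for nearby $t$. By linearity and convexity, a convex combination of inputs that work for the same state works again. Patch the inputs with a partition of unity on $[0,1]$, using at $t=0$ only the input generated by $K_*$.

*(c)* At each $x\in\mathcal C$, the matrix $g(x)$ is surjective and some interior input $u_x$ gives zero velocity. For $y$ near $x$ and small $w$, the input $u_x+g(y)^+(w-F(y)\underline u_x)$ is admissible and gives velocity $w$ at $y$. Here $g^+$ is the pseudoinverse. A partition of unity therefore provides, on any compact subset of $\mathcal C$, a continuous admissible input for every sufficiently small velocity.

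Take $\bar r<\rho$. Let $\tilde\gamma$ be a close smooth approximation of $\gamma$ with $\tilde\gamma(0)=\gamma(0)$. The curves

$$
\lambda\mapsto\tilde\gamma(\lambda t)+\lambda\big(\gamma(t)-\tilde\gamma(t)\big)
$$

lie in a compact subset of $\mathcal C$ and vary continuously with $t$ in $C^1$. Follow them from $\lambda=1$ to $\lambda=0$ in one sufficiently long time. This returns $\gamma(t)$ to $\gamma(0)$, and the trajectory for $t=0$ is constant. ∎

## Appendix D: Proof of Proposition 4

Use polar coordinates $(\varrho,\vartheta)$ centered at $(-3,0)$, so that the origin is $\varrho=3$, $\vartheta=0$. Let

$$
\mathcal C=\{1<\varrho<5\}\setminus\{|\varrho-3|\le\tfrac12,\ \cos\vartheta\le0\}.
$$

The far half of this annulus has an inner and an outer lane. The noise-free dynamics are

$$
\dot\vartheta=1-\cos\vartheta+u_1,\qquad \dot\varrho=u_2+k_\pm(\varrho,\vartheta),
$$

with $u_1\in[-\mu,1]$, $|u_2|\le U$ and $0<\mu\le\frac12$.

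The smooth function $k_+$ vanishes unless $\varrho<3$ and $|\vartheta-\pi|<\pi/4$. It equals $U+10$ on the part of the inner lane where $|\vartheta-\pi|\le\pi/8$. The function $k_-$ is defined in the same way, with $\varrho>3$ and the outer lane. Assumption 1 holds because $g(0)$ is invertible.

In the lanes, $\frac12\le\dot\vartheta\le3$. Crossing the sector $|\vartheta-\pi|\le\pi/8$ takes time at least $\pi/12$. In the affected lane, $\varrho$ would increase during that time by more than the lane width $\frac32$. That lane is therefore fatal.

*Informed controller.* For $F_+$, take a smooth periodic $c(\vartheta)\in[3,4]$ with $c(0)=3$ and with $c=4$ wherever $\cos\vartheta\le\frac12$. For $F_-$, use $6-c$ instead. Put $e=\varrho-c(\vartheta)$ and $U=3\max|c'|+1$.

The tube $|e|\le\frac14$ is safe, and $k_\pm$ vanishes on it. In the tube, apply $u_1=1$ and $u_2=c'(\vartheta)(2-\cos\vartheta)-e$. Without noise, $\dot e=-e$ and $\dot\vartheta\ge1$.

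Starting from $|e|\le\frac18$, the noisy state stays in the tube for one time unit and ends with $|e|\le\frac18$, except with probability $e^{-2c_0/\epsilon}$. Here $c_0>0$ does not depend on $\mu$.

Given $r$, noise-free trajectories in the tube reach $\mathcal B_{r/2}$ within a time $T_r$. The noisy state stays in the tube and misses $\mathcal B_r$ for that long with probability at most $e^{-c_r/\epsilon}$, for some $c_r>0$. It does so in $\lceil2c_0/c_r\rceil$ consecutive windows with probability at most $e^{-2c_0/\epsilon}$. A union bound over time gives $V(\mathcal C)\ge c_0$.

*Arbitrary learner.* Track $\vartheta$ continuously from $0$. Let $s$ be the first time that the state leaves $\mathcal C$ or $|\vartheta|=3\pi/4$. The two systems have the same law up to $s$.

Adding angular drift $2\mu$ for time $2\pi/\mu$ makes the angular drift at least $\mu$. It has squared $L^2$ norm at most $200\pi\mu$. For small $\epsilon$, it causes $s$ to occur in that window with probability at least $\frac12$. By Lemma 1(a), applied to successive windows, $s\le e^{700\mu/\epsilon}$ with probability tending to one.

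On $[-3\pi/4,-\pi/2]$ the angular drift is at least $\frac12$. Suppose a unit window starts with $\vartheta\ge-5\pi/8$ and the martingale part of $\vartheta$ oscillates by at most $\frac1{10}$. Then $\vartheta$ does not reach $-3\pi/4$, and it ends the window at or above $-5\pi/8$. The oscillation bound fails with probability at most $e^{-c_1/\epsilon}$, where $c_1>0$ does not depend on $\mu$.

Choose $700\mu<\min(c_1,v)$. With probability tending to one, at time $s$ the state has either left $\mathcal C$ or reached $\vartheta=3\pi/4$ in one of the two lanes. For at least one system, with probability $\frac12-o(1)$ or more, it has left $\mathcal C$ or is in the fatal lane. From that lane it leaves $\mathcal C$ in bounded time with probability tending to one, whatever the input. ∎

## References

[1] V. Dhiman, M. J. Khojasteh, M. Franceschetti, and N. Atanasov, "Control barriers in Bayesian learning of system dynamics," arXiv:2012.14964.

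[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[3] T. Kim, "Is your safe controller actually safe? A critical review of CBF tautologies and hidden assumptions," arXiv:2603.06954.

[4] F. Castañeda, J. J. Choi, B. Zhang, C. J. Tomlin, and K. Sreenath, "Pointwise feasibility of Gaussian process-based safety-critical control under model uncertainty," arXiv:2106.07108.

[5] A. Capone, R. Cosner, A. Ames, and S. Hirche, "Learning safe control via on-the-fly bandit exploration," *ICML*, 2025.

[6] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790.

[7] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," *NeurIPS*, 2017.

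[8] L. Vignola et al., "Sampling-based safe reinforcement learning," arXiv:2605.19469.

[9] Y. Yang, Z. Zheng, and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636.

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[11] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: A large deviations approach," *SIAM J. Control Optim.*, vol. 27, 1989.

[12] P. Dupuis and W. M. McEneaney, "Risk-sensitive and robust escape criteria," *SIAM J. Control Optim.*, vol. 35, 1997.

[13] D. Criens and F. Fuchs, "Risk-sensitive exit-time control for stochastic differential equations with path-dependent coefficients," arXiv:2607.18192.

[14] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[15] D. Baumann, A. Marco, M. Turchetta, and S. Trimpe, "GoSafe: Globally optimal safe robot learning," *ICRA*, 2021.

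[16] T. M. Moldovan and P. Abbeel, "Safe exploration in Markov decision processes," *ICML*, 2012.

[17] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.

[18] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[19] H. J. Sussmann, "A continuation method for nonholonomic path-finding problems," *IEEE Conference on Decision and Control*, 1993.
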